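# Temporal difference learning is instance-optimal at every sample size: the complexity of finite-horizon policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the value of a state be estimated from $n$ trajectories of a given Markov reward process? Asymptotic theory gives the efficient variance, and finite-sample theory has so far given upper bounds together with worst-case lower bounds. We answer the question for every acyclic process, and hence for every finite-horizon problem. The answer is an explicit quantity $\mathcal V_n$, the *harmonic Bellman variance*, obtained by adding the inverses of the Monte Carlo and temporal difference (TD) variance operators. Given that the target is observed, the mean squared error of batch TD is at most $\mathcal V_{(n-1)/4}$ and, up to a term exponentially small in $n$, at least $\mathcal V_{4n}$. A local minimax risk over all estimators lies between $\mathcal V_n/2$ and $\mathcal V_n$. These bounds involve no coverage condition, horizon factor or logarithm. They show that TD can attain the efficient rate when almost all states are unobserved, and that this rate can be out of reach when every state is observed many times. For processes with cycles, we prove a horizon-free upper bound in terms of the same quantity.

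## 1 Introduction

The value of a state can be estimated from trajectories in two basic ways. Monte Carlo (MC) averages the returns that follow visits to the state. Batch temporal difference learning solves the Bellman equation of the empirical model (Sutton, 1988; Bradtke and Barto, 1996), and so also learns from trajectories that never visit the state. For a fixed process and a growing sample, TD is efficient, and its variance can be far below that of MC (Cheikhi and Russo, 2023).

In a large state space, this limit may say little about the sample at hand. Mou and Qian (2024) showed that TD remains reliable when many states are unobserved. Up to a remainder, its risk is at most the asymptotic variance of any estimator that bootstraps only on a well-covered subgraph. They also constructed processes on which no estimator attains the efficient variance. As they point out, this worst-case bound does not determine the difficulty of an individual process. Two questions are thus left open. What is the risk of TD on a given process at a given sample size? Can another estimator do substantially better there?

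We answer both questions for acyclic processes. Let $F$ be the fundamental matrix of the chain, $F^{\circ2}$ its entrywise square, and $D_\nu$ the diagonal matrix of state occupancies. Let $\sigma^2$ be the vector of one-step residual variances. A single return has variance $F\sigma^2$, and TD has asymptotic variance $F^{\circ2}D_\nu^{-1}\sigma^2$. We combine these two operators by adding their inverses, and evaluate the result at the target $s_0$:

$$
\mathcal V_n=e_{s_0}^\top\Big[F^{-1}+n\big(F^{\circ2}D_\nu^{-1}\big)^{-1}\Big]^{-1}\sigma^2. \tag{1}
$$

Theorems 1 and 2 show that, for every acyclic process and every $n$,

$$
\mathcal V_{4n}-(2/e)^n\mathcal V_0\le\text{risk of TD}\le\mathcal V_{(n-1)/4},
\qquad
\tfrac12\mathcal V_n\le\text{local minimax risk}\le\mathcal V_n.
$$

Here the risk of TD is conditional on observing the target. The local minimax risk lets each row of the kernel vary independently, by no more than its own sampling error. In this sense, TD needs at most a universal constant times the optimal number of trajectories, on every instance and at every accuracy.

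Formula (1) shows that coverage of individual states does not decide whether TD reaches the efficient rate. Many rare encounters between trajectories can together be enough. Conversely, sampling errors in successive rows multiply, and their products can dominate the risk even when all states are well covered. For processes with cycles we prove an upper bound (Theorem 3), but no matching lower bound.

Section 2 sets up the problem. Section 3 defines the harmonic Bellman variance, states the bounds for TD, and solves an example. Section 4 gives the minimax lower bound, and Section 5 treats cycles. The main proofs are in Section 6 and a discussion is in Section 7. The appendix proves the auxiliary statements.

### 1.1 Additional related work

**Finite-sample analysis of value estimation.** Mannor et al. (2007) approximate the bias and variance of the plug-in estimate to second order. Pananjady and Wainwright (2021) and Khamaru et al. (2021) prove instance-dependent bounds under a generative model. Xie et al. (2019) and Yin and Wang (2020) analyze finite-horizon off-policy estimators, and Lemma 3 below is a form of the martingale decomposition that they use. These bounds are organized around the first-order variance, and are sharp after a burn-in. Pan and Schölkopf (2026) compare the limiting variances of phased TD and MC. Our bounds track the terms of every order from both sides.

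**Conditional averaging.** Grünewälder and Obermayer (2011) show that, under an assumption on the reward family, TD is the minimum-variance unbiased estimator in acyclic processes. They do not quantify that variance. Mou and Qian (2024) introduce subgraph estimators and prove that TD is their conditional expectation up to a small correction, also in the presence of cycles. Lemma 2 is the case of their identity in which the correction vanishes. We prove it by switching paths, as in Karlin and McGregor (1959).

**Dirichlet models.** O'Donoghue et al. (2018) and Luis et al. (2023) derive Bellman equations for the posterior variance of a value function. In an acyclic process, $\mathcal V_n$ equals the variance of the value under a particular Dirichlet prior. What is new here is that this Bayesian quantity governs the frequentist risk. Our use of time reversal is inspired by Sabot's (2011) reversal lemma for Dirichlet environments with balanced weights.

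## 2 Problem setup and classical benchmarks

A Markov reward process (MRP) $M=(\mu,K)$ has a finite state set $\mathcal S$ and a terminal state $\emptyset$. A trajectory starts at $S_0\sim\mu$, and is empty if $S_0=\emptyset$. Given $S_j=s$, the reward and successor $(R_j,S_{j+1})$ have joint law $K_s$. We assume that termination is certain from every state and that rewards have finite variance.

The MRP is *acyclic* if its states can be ordered so that every transition moves strictly forward or terminates. A finite-horizon MRP is acyclic once the time step is included in the state.

Let $P$ be the transition matrix on $\mathcal S$, and put $F=(I-P)^{-1}$, with $F(\emptyset,\cdot)=0$. We treat measures as row vectors, write $D_v$ for the diagonal matrix with entries $v$, and read inequalities entrywise. The occupancy is $\nu=\mu F$, and we discard states with $\nu(s)=0$. A trajectory visits $s$ with probability $p_s=\nu(s)/F(s,s)$.

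Let $V(s)$ be the expected total reward from $s$, with $V(\emptyset)=0$. For a function $g$ of one transition, $K_sg$ and $\operatorname{Var}_s(g)$ denote its mean and variance under $K_s$. The residual of a transition $(s,r,u)$ is $\delta=r+V(u)-V(s)$, and $\sigma^2(s)=\operatorname{Var}_s(\delta)$.

Fix a target $s_0$. The TD estimate $\widehat V_{\rm TD}(s_0)$ is the value of $s_0$ when each observed row $K_s$ is replaced by the empirical law of the $N_s$ transitions out of $s$. For $n$ independent trajectories, define

$$
\mathcal R_n=\mathbb E\Big[\big(\widehat V_{\rm TD}(s_0)-V(s_0)\big)^2\,\Big|\,N_{s_0}>0\Big].
$$

If TD returns zero at an unobserved target, its unconditional risk is $(1-q)\mathcal R_n+qV(s_0)^2$, where $q=(1-p_{s_0})^n$. The asymptotic variances of TD and first-visit MC are (Cheikhi and Russo, 2023)

$$
\sigma_{\rm TD}^2=\sum_s\frac{F(s_0,s)^2\sigma^2(s)}{\nu(s)},
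\qquad
\sigma_{\rm MC}^2=\frac1{p_{s_0}}\sum_sF(s_0,s)\sigma^2(s).
$$

We also use *anchored samples*. These contain one trajectory started at $s_0$, called the anchor, and an independent background of one of two kinds.

- A *fixed background* consists of independent trajectories with initial laws $\mu_1,\dots,\mu_n$. We put $\rho=\sum_i\mu_i$.
- A *Poisson background* has an independent $\mathrm{Poisson}(\rho(s))$ number of trajectories started at each state $s$.

In both cases, $\alpha=\rho F$ is the vector of expected background visit counts.

## 3 Harmonic Bellman variance and the risk of TD

### 3.1 The harmonic Bellman equation

Define

$$
c(u)=2F(u,u)-1,\qquad \Gamma(s,u)=\operatorname{Var}_s\big(F(S_1,u)\big).
$$

In an acyclic MRP, $c\equiv1$, and $\Gamma(s,u)=0$ unless $s$ precedes $u$. For a vector $\beta\ge0$, let the matrix $W_\beta$ solve

$$
\big(c(u)+\beta(u)\big)W_\beta(x,u)=F(x,u)^2+\sum_sW_\beta(x,s)\Gamma(s,u). \tag{2}
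$$

Equivalently, $W_\beta A_\beta=F^{\circ2}$, where $A_\beta=D_{c+\beta}-\Gamma$. Lemma 1 shows that the solution is unique and nonnegative. The *harmonic Bellman variance* is

$$
\mathcal V[\beta]=\sum_sW_\beta(s_0,s)\sigma^2(s),
\qquad
\mathcal V_t=\mathcal V_t(M)=\mathcal V[t\nu]\quad(t\ge0).
$$

The asymptotic formula weights the noise at $u$ by $F(s_0,u)^2/(n\nu(u))$, and equation (2) corrects it in two ways. The term $c(u)$ counts the visits made by the trajectory that reaches $u$ from the target. The sum adds the variance with which $F(s_0,u)$ is itself estimated. Estimating $F(s_0,u)$ is again a value estimation problem, so the equation closes.

**Proposition 1 (Basic properties).** *For every MRP, $\mathcal V_t$ is given by (1) and is nonincreasing in $t$. The number $\mathcal V_0$ is the variance of one return from $s_0$, and $t\mathcal V_t\to\sigma_{\rm TD}^2$ as $t\to\infty$. Moreover,*

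$$
\mathcal V_t\le\min\left\{\frac{\sigma_{\rm MC}^2}{t},\ \frac{\sigma_{\rm TD}^2}{t}+\frac{2\sigma_{\rm MC}^2}{t^2\min_sp_s}\right\}. \tag{3}
$$

The proof is in Appendix A.2.

### 3.2 A two-sided bound for TD

**Theorem 1 (Risk of TD).** *For every acyclic MRP, every target and every $n\ge1$,*

$$
\mathcal V_{4n}-(2/e)^n\,\mathcal V_0\ \le\ \mathcal R_n\ \le\ \mathcal V_{(n-1)/4}.
$$

The proof is in Section 6.1. It rests on a sharper statement for anchored samples, which also allows trajectories to have different initial laws.

**Proposition 2 (Anchored samples).** *In an acyclic MRP, every anchored sample satisfies*

$$
\mathbb E\big[\widehat V_{\rm TD}(s_0)-V(s_0)\big]^2\le\mathcal V[\alpha/2].
$$

*If the background is Poisson, the left side is also at least $\mathcal V[\alpha]$.*

The proof is in Section 6.2. We add three comments.

First, the factor $1/2$ in Proposition 2 cannot be increased. With a single state, the Poisson risk is $\sigma^2(1-e^{-\alpha})/\alpha$. This agrees with $\mathcal V[\alpha/2]=\sigma^2/(1+\alpha/2)$ to first order at $\alpha=0$.

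Second, the constants act on the sample size. This is the natural form of comparison, because $\mathcal V_t$ can decay exponentially over a range of $t$, as the example below shows.

Third, the main obstacle in the proof is dependence among the visit counts. The risk involves products of reciprocal counts along paths of arbitrary length. The counts are strongly correlated, and at rare states they do not concentrate. We write each reciprocal as a mixture of exponential tilts. Each tilt turns the data into a sample from another MRP, which permits an induction over all MRPs at once with no loss from one step to the next.

### 3.3 A solvable example

Consider an initial layer of $k$ states, containing $s_0$, followed by $H$ layers of $L$ states each. The initial state is uniform on the first layer, and each transition is uniform on the next layer. The only nonzero reward is a fair sign, received on leaving the last layer. Then $\sigma_{\rm TD}^2=1$ and $\sigma_{\rm MC}^2=k$.

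Let $w_j$ be the sum of $W_{t\nu}(s_0,\cdot)$ over layer $j$. Equation (2) gives $w_0=k/(k+t)$ and $(L+t)w_j=1+(L-1)w_{j-1}$. Hence

$$
\mathcal V_t=w_H=\frac1{1+t}+\frac t{1+t}\cdot\frac{k-1}{k+t}\left(\frac{L-1}{L+t}\right)^H. \tag{4}
$$

**Efficiency without coverage.** Let $k\ll n\ll L$ and $H\ge C(L/n)\log k$, where $C$ is a large constant. Theorem 1 gives $\mathcal R_n=O(1/n)$, although each noninitial state is observed with probability at most $n/L$. Every well-covered subgraph lies in the initial layer, so its variance benchmark is $k/n$.

**Coverage without efficiency.** Let $L=k$ be large and fix $H\ge2$. For $n\ge k$, Theorem 1 gives

$$
\mathcal R_n\asymp\frac1n+\left(\frac kn\right)^{H+1},
$$

with constants depending on $H$. When $k\ll n\ll k^{1+1/H}$, every state has many expected visits, yet the second term dominates. At $n=k^{1+1/H}$, the risk is of order $1/n$. At that sample size, the remainder in the oracle inequality of Mou and Qian is at least of order $(k/n)^2=n^{-2/(H+1)}$ for every subgraph.

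## 4 Minimax lower bounds

The second term of (4) arises from simultaneous errors in many rows. We therefore measure local difficulty by letting every row vary on the scale of its sampling error.

Regard $\mu$ as the row $K_o$ of an extra root state $o$, with $\nu(o)=1$. For $t>0$, let $\mathcal P_t(M)$ be the set of priors on models $M'$ under which the rows $K'_s$, for $s\in\mathcal S\cup\{o\}$, are independent and satisfy

$$
\mathbb E[K'_sg]=K_sg,
\qquad
\operatorname{Var}(K'_sg)\le\frac{\operatorname{Var}_s(g)}{1+t\nu(s)}
\qquad\text{for all }g\in L^2(K_s). \tag{5}
$$

Each row is thus centered at the true row, and fluctuates no more than an empirical average of $1+t\nu(s)$ draws. Centering also forces $M'$ to respect the transition graph of $M$ and any bound on its rewards. Define the local minimax risk

$$
\mathfrak M_{n,t}(M)=\sup_{\Pi\in\mathcal P_t(M)}\ \inf_{\widehat v}\ \mathbb E_{M'\sim\Pi}\,\mathbb E_{M'}\big[\widehat v-V_{M'}(s_0)\big]^2 .
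$$

The infimum is over all functions of $n$ trajectories from $M'$. In particular, the estimator may depend on $M$ and $\Pi$.

**Theorem 2 (Local minimax risk).** *For every acyclic MRP, every target, every $n\ge0$ and every $t>0$,*

$$
\frac{t}{t+n}\,\mathcal V_t\ \le\ \mathfrak M_{n,t}(M)\ \le\ \mathcal V_t .
$$

*The lower bound holds for the prior whose rows are independent Dirichlet processes with base measures $t\nu(s)K_s$.*

The proof is in Section 6.3. Combining Theorems 1 and 2 gives the following comparison.

**Corollary 1 (Instance optimality).** *For every acyclic MRP and every $n\ge2$,*

$$
\mathcal R_{4n+1}\le2\,\mathfrak M_{n,n}(M)
\qquad\text{and}\qquad
\mathcal R_n\le9\,\mathfrak M_{n,(n-1)/4}(M).
$$

Corollary 1 compares the risk of TD at $M$ with the risk that every estimator incurs around $M$. In terms of sample complexity, let $n_*(\varepsilon)=\inf\{t:\mathcal V_t\le\varepsilon^2\}$. Then $\mathcal R_n\le\varepsilon^2$ once $n\ge4n_*(\varepsilon)+1$, whereas $\mathfrak M_{n,n}>\varepsilon^2/2$ for $1\le n<n_*(\varepsilon)$.

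Theorem 2 also recovers the sharp asymptotic constant. With $t=\epsilon n$, Proposition 1 gives $\liminf_n n\,\mathfrak M_{n,\epsilon n}\ge\sigma_{\rm TD}^2/(1+\epsilon)$.

Finally, the theorem applies to the example of Section 3.3. The term $(k/n)^{H+1}$ found there is therefore part of the local minimax risk, and no change of estimator removes it.

## 5 Processes with cycles

Following Mou and Qian, for a set $\mathcal G\ni s_0$ let $M_{\mathcal G}$ be the MRP observed only at its visits to $\mathcal G\cup\{\emptyset\}$. Rewards are summed between consecutive visits. Write $\widehat V_{\mathcal G}$ for TD computed from the trajectories collapsed in this way. For $\mathcal G=\{s_0\}$, this is first-visit MC.

**Theorem 3 (Upper bound with cycles).** *Consider any MRP, and a sample consisting of an anchor and $n\ge1$ independent trajectories started from $\mu$. Let $\ell>0$, and let $\mathcal G\ni s_0$ satisfy $np_s\ge16\ell$ for all $s\in\mathcal G$. Then*

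$$
\mathbb E\big[\widehat V_{\rm TD}(s_0)-V(s_0)\big]^2\le\mathcal V_{n/(4\ell)}(M_{\mathcal G})+2e^{-\ell}\,\frac{\sigma_{\rm MC}^2}{n}.
$$

The proof is in Section 6.4. The estimator depends on neither $\mathcal G$ nor $\ell$. An ordinary sample becomes an anchored one if everything before the first visit to $s_0$ is discarded. This removes at most $1/p_{s_0}$ trajectories on average.

Applying (3) to $M_{\mathcal G}$ bounds the first term by the subgraph variance of Mou and Qian plus a second-order term. Their theorem has a sharp leading constant, while ours pays the factor $4\ell$ in sample size. In return, Theorem 3 has no horizon factor and retains the higher-order structure of (2). The parameter $\ell$ need only be the logarithm of the desired improvement over MC.

## 6 Proofs

Two lemmas are used throughout. Both allow cycles. The first collects the algebra of equation (2).

**Lemma 1 (Comparison principle).** *Let $\beta\ge0$ and $x\in\mathcal S$.*

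1. *The matrix $A_\beta$ has a nonnegative inverse, and $FA_0=F^{\circ2}$.*
2. *If $yA_\beta\ge F^{\circ2}(x,\cdot)$, then $y\ge W_\beta(x,\cdot)$. The same holds with both inequalities reversed. Also, $W_\beta$ is nonincreasing in $\beta$.*
3. *If $\beta\ge bF(x,\cdot)$ for a scalar $b\ge0$, then $W_\beta(x,\cdot)\le F(x,\cdot)/(1+b)$.*
4. *$W_\beta^{-1}=I-P+D_\beta(F^{\circ2})^{-1}$.*

The proof is in Appendix A.1.

For the second lemma, let $\tau_0$ be the anchor and let $\tau_1,\dots,\tau_n$ be a fixed background. A *tail exchange at $s$* cuts two distinct trajectories at visits to $s$ and swaps their continuations. Let $\mathcal I_{\mathcal G,k}$ be the $\sigma$-field of events invariant under all tail exchanges among $\tau_0,\dots,\tau_k$ at states of $\mathcal G$. It decreases as $\mathcal G$ or $k$ grows.

Let $N_s^i$ count the visits of $\tau_i$ to $s$. Let $N^i_s(g)$ be the sum of a function $g$ over the collapsed transitions of $\tau_i$ out of $s$.

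**Lemma 2 (Tail exchange).** *Let $s_0,s\in\mathcal G$ and $i\le k$, and let $g$ be square integrable. Then*

$$
\mathbb E\big[N_s^0(g)N_s^i-N_s^0N_s^i(g)\,\big|\,\mathcal I_{\mathcal G,k}\big]=0. \tag{6}
$$

*The conditional expectation of the return of $\tau_0$ given $\mathcal I_{\mathcal G,k}$ equals $\widehat V_{\mathcal G}(s_0)$ computed from $\tau_0,\dots,\tau_k$. This remains true if the reward is replaced by any square-integrable function of the transition.*

The proof is in Appendix A.3.

### 6.1 Proof of Theorem 1

We take Proposition 2 as given, and compare the sample with two anchored samples.

Delete from each trajectory the part before it enters the set of states reachable from $s_0$, including $s_0$ and $\emptyset$. This changes neither the TD estimate at $s_0$ nor $\mathcal V_t$. We may therefore assume that $s_0$ is the first state in the order. It is then observed exactly when some trajectory starts there.

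For a list $\mathbf y$ of starting states, let $r(\mathbf y)$ be the risk of TD with an anchor and one trajectory from each entry of $\mathbf y$. By Lemma 2 and Jensen's inequality, extending the list cannot increase $r$. In particular, $r\le\mathcal V_0$.

Condition on $N_{s_0}>0$, and choose an anchor uniformly among the trajectories that start at $s_0$. Let $\mathbf Y=(Y_1,\dots,Y_{n-1})$ list the other starting states. Then $\mathcal R_n=\mathbb E\,r(\mathbf Y)$, and

$$
\mathbb P(\mathbf Y=\mathbf y)\ \propto\ \frac{\prod_i\mu(y_i)}{1+\#\{i:y_i=s_0\}}.
$$

Changing one coordinate changes the denominator by a factor of at most two. So the law of $Y_i$ given all the other coordinates lies between $\mu/2$ and $2\mu$. By averaging, the same is true of its law $q_i$ given $Y_1,\dots,Y_{i-1}$.

**Upper bound.** Keep $Y_i$ with probability $\mu(Y_i)/(2q_i(Y_i))$, and otherwise replace it by $\emptyset$. The resulting starting states are independent, with law $(\mu+\delta_\emptyset)/2$. Their expected visit counts are $(n-1)\nu/2$. Monotonicity of $r$ and Proposition 2 give $\mathcal R_n\le\mathcal V_{(n-1)/4}$.

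**Lower bound.** Generate $\mathbf Y$ by rejection sampling from a stream of independent draws from $\mu$. When seeking $Y_i$, accept a proposal $y$ with probability $q_i(y)/(2\mu(y))$. After $n-1$ acceptances, accept by fair coin tosses. The acceptance indicators are then independent and fair.

Let $\mathbf Z$ consist of the first $J$ proposals, where $J\sim\mathrm{Poisson}(4n)$ is independent of the stream. The number $X$ of accepted entries of $\mathbf Z$ is $\mathrm{Poisson}(2n)$, so

$$
\mathbb P(X\le n)\le2^n\,\mathbb E\,2^{-X}=(2/e)^n.
$$

If $X>n$, then $\mathbf Y$ is a sublist of $\mathbf Z$. The list $\mathbf Z$ is a Poisson background with $\alpha=4n\nu$. Proposition 2 therefore gives

$$
\mathcal V_{4n}\le\mathbb E\,r(\mathbf Z)\le\mathcal R_n+(2/e)^n\mathcal V_0.\qquad\square
$$

### 6.2 Proof of Proposition 2

We begin with an exact expression for the risk.

**Lemma 3 (Orthogonal decomposition).** *Let $M$ be acyclic, and let $K'$ be a random kernel that respects its order, with value $V'$ and fundamental matrix $F'$. Let $(\mathcal F_s)$ be a filtration in that order, such that the rows before $s$ are $\mathcal F_s$-measurable. Suppose that, for all $g\in L^2(K_s)$,*

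$$
\mathbb E[K'_sg\mid\mathcal F_s]=K_sg,\qquad\operatorname{Var}(K'_sg\mid\mathcal F_s)=\theta_s\operatorname{Var}_s(g),
$$

*where $\theta_s\in[0,1]$ is $\mathcal F_s$-measurable. Put $\omega(s)=\mathbb E[\theta_sF'(s_0,s)^2]$. Then $\mathbb EV'(s_0)=V(s_0)$, and*

$$
\mathbb E[V'(s_0)-V(s_0)]^2=\sum_s\omega(s)\sigma^2(s),
\qquad
\mathbb EF'(s_0,u)^2=F(s_0,u)^2+\sum_s\omega(s)\Gamma(s,u). \tag{7}
$$

*If the variance hypothesis holds with "$\le$", so do both relations in (7).*

The proof is in Appendix A.4.

Apply Lemma 3 to the empirical kernel, and write $\widehat F$ for its fundamental matrix. Let $\mathcal F_s$ be generated by the starting states and the transitions out of states before $s$. Given $\mathcal F_s$, the count $N_s$ is known and the transitions out of $s$ are independent draws from $K_s$. Thus $\theta_s=1/N_s$.

At an unobserved state, $\widehat F(s_0,s)=0$, and we set $K'_s=K_s$ and $\theta_s=0$. Hence $\omega(s)=\mathbb E[\widehat F(s_0,s)^2/N_s]$, with $0/0=0$. It suffices to prove, for every state $u$, that

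$$
\omega(u)\le W_{\alpha/2}(s_0,u),
\qquad\text{and}\qquad
\omega(u)\ge W_\alpha(s_0,u)\ \text{ for a Poisson background.} \tag{8}
$$

We prove (8) by induction on the number of states, simultaneously for all transition matrices and all backgrounds. Merging the last state into $\emptyset$ changes neither side of (8) at any earlier state, and both sides vanish at states before $s_0$. It therefore remains to treat the last state $u$. The argument also covers the base case, in which the sums over earlier states are empty.

**A change of measure.** For $z\in(0,1]$, put

$$
h(s)=1-(1-z)F(s,u),
\qquad
P^z(s,y)=\frac{P(s,y)h(y)}{h(s)}\quad(s\ne u).
$$

Here $h(\emptyset)=1$ and $h(u)=z$, and $u$ still leads to termination. Since $h$ is harmonic away from $u$, this defines an acyclic chain. We mark its associated objects with the superscript $z$. Its fundamental matrix is $F^z(s,y)=F(s,y)h(y)/h(s)$. For each complete path $\gamma$ from $s$, telescoping gives

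$$
\mathbb P_s(\gamma)\,z^{\mathbf 1\{u\in\gamma\}}=h(s)\,\mathbb P_s^z(\gamma).
$$

Consequently, for every bounded function $\Phi$ of the sampled paths,

$$
\mathbb E[\Phi\,z^{N_u}]=h(s_0)\,B(z)\,\mathbb E^z\Phi, \tag{9}
$$

where $\mathbb E^z$ refers to an anchored sample from $P^z$ with the following background.

- In the Poisson case, the new intensity is $\rho h$. Here $B(z)=e^{-(1-z)\alpha(u)}$ and $\alpha^z=\alpha h$.
- In the fixed case, the new initial laws are $\mu_i(s)h(s)/\mathbb E_{\mu_i}h$. Here $B(z)=\prod_i\mathbb E_{\mu_i}h\le e^{-(1-z)\alpha(u)}$ and $\alpha^z\ge\alpha h$.

Products such as $\rho h$ and $\alpha h$ are entrywise. Since $1/N=\int_0^1z^{N-1}dz$ for $N\ge1$, identity (9) gives

$$
\omega(u)=\int_0^1\frac{h(s_0)}z\,B(z)\,\mathbb E^z\widehat F(s_0,u)^2\,dz. \tag{10}
$$

The next lemma controls the effect of this tilt on the solution of (2).

**Lemma 4 (Tilting inequality).** *Let $\beta=\rho F$ for some $\rho\ge0$, and put $b=\beta(u)$. Then*

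$$
W_\beta(s_0,u)\ \le\ \frac{h(s_0)}z\,W^z_{\beta h}(s_0,u)\ \le\ \frac{1+b}{1+zb}\,W_\beta(s_0,u).
$$

The proof is in Section 6.2.1. We take the lemma as given, and write $a=\alpha(u)$.

**Upper bound.** Set $\beta=\alpha/2$, so that $b=a/2$. The induction hypothesis for $P^z$ and the monotonicity in Lemma 1 give $\omega^z(s)\le W^z_{\beta h}(s_0,s)$ at all states before $u$. By (7) and (2),

$$
\mathbb E^z\widehat F(s_0,u)^2\le(1+zb)\,W^z_{\beta h}(s_0,u).
$$

Inserting this in (10) and applying Lemma 4, we obtain

$$
\omega(u)\le\Big(1+\frac a2\Big)W_{\alpha/2}(s_0,u)\int_0^1e^{-(1-z)a}\,dz\le W_{\alpha/2}(s_0,u).
$$

The last step uses $(1+a/2)(1-e^{-a})\le a$, which is equivalent to $\tanh(a/2)\le a/2$.

**Lower bound.** For a Poisson background, set $\beta=\alpha$. The induction hypothesis gives $\mathbb E^z\widehat F(s_0,u)^2\ge(1+za)W^z_{\alpha h}(s_0,u)$. By (10) and Lemma 4,

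$$
\omega(u)\ge W_\alpha(s_0,u)\int_0^1(1+za)e^{-(1-z)a}\,dz=W_\alpha(s_0,u),
$$

because the integrand is the derivative of $ze^{-(1-z)a}$. This proves (8) and the proposition. $\square$

#### 6.2.1 Proof of Lemma 4

By continuity in $\rho$, we may assume that $\beta>0$. The tilt becomes simple after reversing time.

**Time reversal.** Write $D=D_\beta$ and $P^*=D^{-1}P^\top D$. This matrix is acyclic, and it is substochastic because $\beta P\le\beta$. We mark its associated objects with a star. Then

$$
F^*=D^{-1}F^\top D,\qquad (F^*)^{\circ2}=D^{-2}(F^{\circ2})^\top D^2.
$$

Part 4 of Lemma 1 gives

$$
(W^*_\beta)^{-1}=D^{-1}\big[I-P+D(F^{\circ2})^{-1}\big]^\top D=D^{-1}(W_\beta^{-1})^\top D.
$$

In particular,

$$
\beta(s_0)\,W_\beta(s_0,u)=b\,W_\beta^*(u,s_0). \tag{11}
$$

Now reverse $P^z$ with respect to $\beta h$. The factors of $h$ cancel, and we obtain the *same* matrix $P^*$. Since $h(u)=z$, the identity corresponding to (11) is

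$$
\beta(s_0)h(s_0)\,W^z_{\beta h}(s_0,u)=zb\,W^*_{\beta h}(u,s_0). \tag{12}
$$

By (11) and (12), the lemma follows once we show that

$$
W_\beta^*(u,\cdot)\le W^*_{\beta h}(u,\cdot)\le\frac{1+b}{1+zb}\,W_\beta^*(u,\cdot). \tag{13}
$$

**Comparison in the reversed chain.** The first inequality in (13) holds because $\beta h\le\beta$. For the second, observe that $\beta(s)F(s,u)=bF^*(u,s)$. Together with $F\le1$, this gives

$$
\beta h=\beta-(1-z)bF^*(u,\cdot),\qquad\beta\ge bF^*(u,\cdot).
$$

Put $y=W_\beta^*(u,\cdot)$. Part 3 of Lemma 1 gives $y\le F^*(u,\cdot)/(1+b)$. Therefore, for every $s$,

$$
(yA^*_{\beta h})(s)=F^*(u,s)^2-(1-z)bF^*(u,s)\,y(s)\ge\frac{1+zb}{1+b}\,F^*(u,s)^2.
$$

Part 2 of Lemma 1 now yields the second inequality in (13). $\square$

### 6.3 Proof of Theorem 2

**Upper bound.** For a prior in $\mathcal P_t(M)$, apply Lemma 3 with $\theta_s=1/(1+t\nu(s))$ and the filtration generated by the rows. The second relation in (7) becomes $\omega A_{t\nu}\le F^{\circ2}(s_0,\cdot)$. Lemma 1 gives $\omega\le W_{t\nu}(s_0,\cdot)$, and hence

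$$
\mathbb E\big[V_{M'}(s_0)-V(s_0)\big]^2\le\mathcal V_t. \tag{14}
$$

The constant estimator $V(s_0)$ thus proves the upper bound. If (5) holds with equality, so does (14).

**Lower bound.** We use the following facts about a Dirichlet process $Q$ with finite base measure $a$ of mass $|a|$ (Ferguson, 1973).

- Its mean is $\bar a=a/|a|$.
- For $g,g'\in L^2(\bar a)$, we have $\operatorname{Cov}(Qg,Qg')=\operatorname{Cov}_{\bar a}(g,g')/(1+|a|)$.
- Given one draw $e$ from $Q$, it is a Dirichlet process whose base measure is $a$ plus a unit mass at $e$.

Let $a=(a_s)$ be a family of nonzero finite measures on the forward transitions out of each $s\in\mathcal S\cup\{o\}$, with square-integrable rewards. Call it *balanced* if the total mass of transitions into each $s\in\mathcal S$ equals $|a_s|$. Let $\Pi_a$ be the prior whose rows are independent Dirichlet processes with these base measures.

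A trajectory $\tau$ uses each row at most once. Its marginal law under $\Pi_a$ is therefore that of the mean model $(\bar a_s)$. If $a$ is balanced, this gives

$$
\mathbb P(s\in\tau)=|a_s|/|a_o|. \tag{15}
$$

The posterior given $\tau$ adds unit mass to each transition of $\tau$, including its initial transition from $o$. It is again balanced, with root mass $|a_o|+1$.

**Lemma 5 (Information in one trajectory).** *Let $a$ be balanced, let $M'\sim\Pi_a$, and let $\tau$ be a trajectory from $M'$. For every square-integrable function $\Psi$ of $M'$,*

$$
\mathbb E\operatorname{Var}(\Psi\mid\tau)\ge\frac{|a_o|}{|a_o|+1}\operatorname{Var}(\Psi).
$$

The proof is in Section 6.3.1. Taking the lemma as given, choose $a_s=t\nu(s)K_s$ and $\Psi=V_{M'}(s_0)$. These weights are balanced because $\nu=\mu+\nu P$, and their root mass is $t$. The prior satisfies (5) with equality, so $\operatorname{Var}(\Psi)=\mathcal V_t$.

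Apply Lemma 5 to the posterior after each observation. The Bayes risk satisfies

$$
\mathbb E\operatorname{Var}(\Psi\mid\tau_1,\dots,\tau_n)\ge\mathcal V_t\prod_{i=0}^{n-1}\frac{t+i}{t+i+1}=\frac t{t+n}\,\mathcal V_t.\qquad\square
$$

#### 6.3.1 Proof of Lemma 5

Let $\tau$ and $\tau'$ be conditionally independent trajectories from $M'$. We first show that every square-integrable function $f$ satisfies

$$
\operatorname{Var}\big(\mathbb E[f(\tau)\mid M']\big)=\operatorname{Cov}\big(f(\tau),f(\tau')\big)\le\frac{\operatorname{Var}f(\tau)}{|a_o|+1}. \tag{16}
$$

Reveal the transitions of $\tau$ in the order of the states, starting with $o$. Write $f(\tau)-\mathbb Ef(\tau)=\sum_sd_s(\tau)$ for the resulting martingale differences. Each has the form

$$
d_s(\tau)=\mathbf 1\{s\in\tau\}\,\varphi_s^\tau(e_s).
$$

Here $e_s$ is the transition of $\tau$ out of $s$. The function $\varphi_s^\tau$ depends only on the earlier transitions, and has mean zero under $\bar a_s$.

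Row $s$ of $M'$ is independent of the transitions that the two trajectories make out of earlier states. Conditioning on these transitions shows that $\mathbb E[d_s(\tau)d_v(\tau')]=0$ when $v$ precedes $s$. By symmetry, this holds for all $v\ne s$.

For $v=s$, use the Dirichlet covariance formula, with inner products in $L^2(\bar a_s)$:

$$
\mathbb E[d_s(\tau)d_s(\tau')]
=\frac{\mathbb E\big[\mathbf 1\{s\in\tau,\,s\in\tau'\}\langle\varphi_s^\tau,\varphi_s^{\tau'}\rangle\big]}{1+|a_s|}
\le\frac{\mathbb E\big[\mathbf 1\{s\in\tau,\,s\in\tau'\}\|\varphi_s^\tau\|^2\big]}{1+|a_s|}.
$$

The inequality uses $2\langle\varphi,\varphi'\rangle\le\|\varphi\|^2+\|\varphi'\|^2$ and symmetry. Applying (15) to the posterior gives

$$
\mathbb P(s\in\tau'\mid\tau)=\frac{|a_s|+1}{|a_o|+1}\qquad\text{on }\{s\in\tau\}.
$$

The factor $|a_s|+1$ cancels, leaving $\mathbb E[d_s(\tau)d_s(\tau')]\le\mathbb E[d_s(\tau)^2]/(|a_o|+1)$. Summing over $s$ proves (16).

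Now take $f(\tau)=\mathbb E[\Psi\mid\tau]$. Cauchy–Schwarz and (16) give

$$
\operatorname{Var}f=\operatorname{Cov}\big(\Psi,\mathbb E[f\mid M']\big)\le\sqrt{\frac{\operatorname{Var}(\Psi)\operatorname{Var}f}{|a_o|+1}}.
$$

Thus $\operatorname{Var}f\le\operatorname{Var}(\Psi)/(|a_o|+1)$, and the law of total variance finishes the proof. $\square$

### 6.4 Proof of Theorem 3

We construct an auxiliary statistic that depends on the true model and whose conditional expectation is the TD error. Put $t=n/(4\ell)$ and $m=\lfloor n/2\rfloor$.

**Reductions.** By Lemma 2 and Jensen's inequality, the risk of TD is at most that of $\widehat V_{\mathcal G}$. Collapsing preserves $p_s$, $\nu$ and $F$ on $\mathcal G$, as well as the return from $s_0$. We may therefore replace $M$ by $M_{\mathcal G}$. The hypothesis then gives

$$
2c(s)\le4F(s,s)=4\nu(s)/p_s\le t\nu(s)\qquad\text{for all }s. \tag{17}
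$$

TD is linear in the rewards, which are independent given the state sequences. Both sides of the theorem thus depend on the rewards only through their conditional means and variances given $(S_j,S_{j+1})$. We may replace each conditional reward law by a two-point law with the same mean and variance.

There are now finitely many possible transitions $e$. Write $e^-$ and $e^+$ for the source and successor of $e$, and $K(e)$ for its probability. Let $N^i_e$ count the occurrences of $e$ in $\tau_i$, and define

$$
\zeta^i(e)=N_e^i-K(e)N_{e^-}^i,
\qquad
f_s(\xi)=F(s_0,s)+\sum_e\xi(e)F(e^+,s).
$$

The quantity $\langle\zeta^i,g\rangle=\sum_e\zeta^i(e)g(e)$ is a sum of martingale differences. It has mean zero and variance $\sum_s\mathbb E[N^i_s]\operatorname{Var}_s(g)$. Telescoping along the anchor shows that $f_s(\zeta^0)=N_s^0$, and that its return equals $V(s_0)+\langle\zeta^0,\delta\rangle$.

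**The auxiliary statistic.** Among $\tau_0,\dots,\tau_m$, take the trajectories that visit $s_0$, and keep their parts from the first visit onward. Let $\xi_m$ be the average of the vectors $\zeta$ of these parts. For $k>m$, define

$$
\xi_k(e)=\xi_{k-1}(e)+\eta(s)\big\{f_s(\xi_{k-1})\,\zeta^k(e)-\xi_{k-1}(e)\,N_s^k\big\},
\qquad s=e^-, \tag{18}
$$

where $\eta(s)=1/(2c(s)+t\nu(s))$. Writing $\mathcal I_k=\mathcal I_{\mathcal S,k}$, we claim that

$$
\mathbb E[\xi_k\mid\mathcal I_k]=\mathbb E[\zeta^0\mid\mathcal I_k]\qquad(m\le k\le n). \tag{19}
$$

For $k=m$, Lemma 2 gives $\xi_m=\mathbb E[\zeta^0\mid\mathcal I_{\{s_0\},m}]$, which implies (19).

For the induction step, note that (18) is affine in $\xi_{k-1}$, that $\tau_k$ is $\mathcal I_{k-1}$-measurable, and that $\mathcal I_k\subseteq\mathcal I_{k-1}$. When conditioning on $\mathcal I_k$, we may therefore replace $\xi_{k-1}$ by $\zeta^0$. The braces then become $N_s^0N_e^k-N_e^0N_s^k$, whose conditional mean vanishes by (6). This proves (19).

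In particular, $\mathbb E\xi_k=0$. By Lemma 2 and Jensen's inequality,

$$
\mathbb E\big[\widehat V_{\rm TD}(s_0)-V(s_0)\big]^2\le\mathbb E\langle\xi_n,\delta\rangle^2. \tag{20}
$$

**A second-moment recursion.** Say that a vector $y\ge0$ *dominates* $\xi$ if

$$
\mathbb E\langle\xi,g\rangle^2\le\sum_sy(s)\operatorname{Var}_s(g)\qquad\text{for every }g.
$$

The vector $\xi_m$ averages $1+\mathrm{Binomial}(m,p_{s_0})$ independent copies of $\zeta^0$. The reciprocal of this number has mean at most $1/((m+1)p_{s_0})$. Hence $\epsilon_mF(s_0,\cdot)$ dominates $\xi_m$, where $\epsilon_m=2/(np_{s_0})$.

Suppose that $y$ dominates $\xi=\xi_{k-1}$. Evaluating functions of a state at $e^-$, we have

$$
\langle\xi_k,g\rangle=\langle\xi,(1-\eta\nu)g\rangle-\langle\xi,\eta(N^k-\nu)g\rangle+\langle\zeta^k,\eta f(\xi)g\rangle.
$$

The last two terms have mean zero given $\xi$, so they are orthogonal to the first. The square of their sum is at most twice the sum of their squares. We bound the second term by conditioning on $\tau_k$, and the third by conditioning on $\xi$, using

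$$
\operatorname{Var}N_s^k=\nu(s)c(s)-\nu(s)^2,
\qquad
\mathbb Ef_s(\xi)^2\le F(s_0,s)^2+(y\Gamma)(s).
$$

It follows that $\xi_k$ is dominated by

$$
\begin{aligned}
y'&=y\big[(1-\eta\nu)^2+2\eta^2(\nu c-\nu^2)\big]+2\eta^2\nu\big[F^{\circ2}(s_0,\cdot)+y\Gamma\big]\\
&\le y+2\eta^2\nu\big[F^{\circ2}(s_0,\cdot)-yA_{t\nu}\big].
\end{aligned}
$$

Products of vectors are entrywise. The inequality drops the term $-\eta^2\nu^2y$ and uses $1/\eta=2c+t\nu$.

Take $y=W_{t\nu}(s_0,\cdot)+\epsilon F(s_0,\cdot)$. Since $FA_0=F^{\circ2}\ge0$, the last bracket is at most $-\epsilon t\nu F(s_0,\cdot)$. By (17), $2t\eta^2\nu^2\ge1/(2t)$. Therefore

$$
y'\le W_{t\nu}(s_0,\cdot)+\Big(1-\frac1{2t}\Big)\epsilon F(s_0,\cdot).
$$

After $n-m\ge n/2$ steps, $\xi_n$ is dominated by $W_{t\nu}(s_0,\cdot)+e^{-\ell}\epsilon_mF(s_0,\cdot)$. Substituting this in (20) proves the theorem. $\square$

## 7 Discussion and conclusion

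For finite-horizon policy evaluation, one linear system determines both the risk of TD and the local minimax risk, up to universal constants in the risk and the sample size. Its solution accounts for the MC benchmark, the efficient variance, and the whole transition between them. It requires no division of the state space into covered and uncovered parts.

The clearest remaining problem is the cyclic case. The harmonic Bellman variance is defined there, and Theorem 3 shows that it bounds the risk after collapsing rare states and paying a logarithmic factor. We do not know whether Theorem 1 extends with universal constants. A cyclic version of Theorem 2 would also need a different prior, since independent Dirichlet rows can turn a rare cycle into a trap. Other natural targets are differences of values, where the errors of TD can cancel, and off-policy data, where the observed transitions no longer form complete trajectories of the evaluated process.

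## Appendix A. Omitted proofs

### A.1 Proof of Lemma 1

Let $N$ count the visits to $u$ of a trajectory started at $x$. Given $N>0$, it is geometric with mean $F(u,u)$. Hence $\mathbb EN^2=F(x,u)c(u)$.

On the other hand, $N-F(x,u)$ is the sum of the martingale differences $F(S_{j+1},u)-(PF)(S_j,u)$. Hence $\operatorname{Var}N=(F\Gamma)(x,u)$. Comparing the two expressions gives $FA_0=F^{\circ2}$.

The positive vector $v=\mathbf 1^\top F$ satisfies $vA_\beta\ge\mathbf 1^\top F^{\circ2}>0$. Equivalently, $v\Gamma D_{c+\beta}^{-1}<v$. So the nonnegative matrix $\Gamma D_{c+\beta}^{-1}$ has spectral radius less than one. Its Neumann series shows that $A_\beta$ has a nonnegative inverse. This proves Part 1.

Multiplying by $A_\beta^{-1}$ gives the comparisons in Part 2. For $\beta'\ge\beta$, we have

$$
W_\beta A_{\beta'}=F^{\circ2}+W_\beta D_{\beta'-\beta}\ge F^{\circ2},
$$

which gives monotonicity. Part 3 follows from

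$$
(FA_\beta)(x,s)=F(x,s)^2+\beta(s)F(x,s)\ge(1+b)F(x,s)^2.
$$

Finally, $F^{\circ2}=FA_0$ is invertible, and $A_\beta=D_\beta+(I-P)F^{\circ2}$. Since $W_\beta^{-1}=A_\beta(F^{\circ2})^{-1}$, Part 4 follows. $\square$

### A.2 Proof of Proposition 1

Formula (1) and monotonicity follow from Lemma 1. Since $W_0=F$, we have $\mathcal V_0=\sum_sF(s_0,s)\sigma^2(s)$. This is the variance of the return, by orthogonality of the residuals. Also,

$$
tW_{t\nu}=F^{\circ2}(D_\nu+A_0/t)^{-1}\longrightarrow F^{\circ2}D_\nu^{-1}.
$$

The strong Markov property gives $\nu\ge p_{s_0}F(s_0,\cdot)$. Part 3 of Lemma 1 then yields $W_{t\nu}(s_0,\cdot)\le F(s_0,\cdot)/(tp_{s_0})$, which proves the first bound in (3). Insert this estimate on the right of (2), and use $F\Gamma\le FD_c$, to obtain

$$
t\nu(u)\,W_{t\nu}(s_0,u)\le F(s_0,u)^2+\frac{c(u)F(s_0,u)}{tp_{s_0}}.
$$

Since $c(u)/\nu(u)\le2/p_u$, the second bound follows. $\square$

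### A.3 Proof of Lemma 2

Write $\mathcal I=\mathcal I_{\mathcal G,k}$. Identity (6) is trivial for $i=0$. For $i\ge1$, fix times $j$ and $j'$, and consider the event that $\tau_0$ is at $s$ at time $j$ and $\tau_i$ is at $s$ at time $j'$.

On this event, given the two prefixes and all other trajectories, the two continuations are independent and identically distributed. Exchanging them preserves the law, the event, and every bounded $\mathcal I$-measurable variable $\Phi$. So the expectation of $\Phi$ times $g$ of the next collapsed transition, restricted to the event, is the same for both trajectories. Summing over $j$ and $j'$ proves (6).

The totals $N_s=\sum_{i\le k}N^i_s$ and $N_s(g)=\sum_{i\le k}N^i_s(g)$ are invariant under tail exchanges, and hence $\mathcal I$-measurable. Put $\phi(s)=\mathbb E[N_s^0\mid\mathcal I]$, which vanishes at unobserved states. Summing (6) over $i$ gives, at each observed state,

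$$
\mathbb E[N_s^0(g)\mid\mathcal I]=\phi(s)\,\frac{N_s(g)}{N_s}. \tag{21}
$$

Every visit of the anchor to a state $u\in\mathcal G$ is either its start or the end of a collapsed transition. Take $g$ to be the indicator of successor $u$. Then (21) gives $\phi=e_{s_0}^\top+\phi\widehat P_{\mathcal G}$, where $\widehat P_{\mathcal G}$ is the empirical collapsed transition matrix. Each observed state has an observed path to termination, so

$$
\phi=e_{s_0}^\top(I-\widehat P_{\mathcal G})^{-1}.
$$

Now take $g$ to be the collapsed reward, and sum (21) over $s$. The left side is the conditional mean of the anchor's return, and the right side is $\widehat V_{\mathcal G}(s_0)$. The same argument applies when $g$ sums any square-integrable function of the original transitions along a collapsed transition. $\square$

### A.4 Proof of Lemma 3

Subtracting the two Bellman equations gives

$$
V'(s_0)-V(s_0)=\sum_sF'(s_0,s)\,K'_s\delta.
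$$

By acyclicity, $F'(s_0,s)$ lies in $[0,1]$ and depends only on the rows before $s$. Since $K_s\delta=0$, the summands are martingale differences. Their second moments are $\omega(s)\sigma^2(s)$, or at most this under the weaker hypothesis. This proves unbiasedness and the first relation in (7).

For the second relation, apply the same argument to the reward $\mathbf 1\{S_j=u\}$. Its value function is $F(\cdot,u)$, and its residual variance at $s$ is $\Gamma(s,u)$. $\square$
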